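# Kernel Sliced Inverse Regression: Sharp Conditions for Consistency and Exact Rates

Claude

*Autonomous unpublished manuscript*

Tikhonov-regularized kernel sliced inverse regression (KSIR) is known to be consistent when its parameter satisfies $s\to0$ and $s\sqrt n\to\infty$. We show that it is consistent for all admissible kernels and distributions if and only if $s\to0$ and $\liminf ns>0$. For a given distribution with nondegenerate noise and a regular spectrum, we find the exact range of consistency and the exact order of the error. Slices may contain as few as two observations. When the directions involve finitely many principal components, the known rate $n^{-1/4}$ improves to $n^{-1/3}$ for the same estimator, and to $n^{-1/2}$ for a data-driven one.

## 1. Introduction

Dimension reduction in regression seeks a few functions of a predictor $X$ that retain its information about a response $Y$. Sliced inverse regression (SIR) [1] looks for linear functions. KSIR [2, 3] obtains nonlinear ones by applying SIR to a feature vector $\phi(X)$. Its effective dimension reduction (e.d.r.) directions are eigenvectors of
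$$T=\Sigma^{-1}\Gamma,\qquad \Sigma=\operatorname{cov}[\phi(X)],\qquad \Gamma=\operatorname{cov}[\mathbb E(\phi(X)\mid Y)].$$

Wu, Liang, and Mukherjee [4] estimate $T$ by $(\widehat\Sigma^2+sI)^{-1}\widehat\Sigma\widehat\Gamma$. Their main result [4, Theorems 9 and 10] gives consistency when $s\to0$ and $s\sqrt n\to\infty$. It also gives the rate $n^{-1/4}$ when the directions involve finitely many eigenvectors of $\Sigma$. Their proof takes from [5] the bound
$$\|\widehat\Gamma-\Gamma\|_{\rm HS}=O_p(n^{-1/2}),\tag{1}$$
which restricts both the slices and the inverse regression curve.

For generalized SIR (GSIR) [6], Li and Song [7] obtained rates up to $n^{-1/4}$. Choi, Tang, and Li [8] recently obtained rates approaching $n^{-1/3}$ under polynomial eigenvalue decay. For functional SIR, suitable tuning attains the minimax rates of functional linear regression [9–11]. These results give sufficient conditions and worst-case rates. They do not determine which parameters are consistent, or how large the error is at a given distribution. Two-sided bounds of that kind are known for the prediction error in regression [12, 13], where the estimator is linear in the responses.

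We answer both questions for KSIR. Let $w_i$ be the eigenvalues of $\Sigma$. Under the assumptions below, the estimator of [4] with $s\to0$ is consistent exactly when
$$\sum_{i:\,w_i^2\ge s}w_i^{-1}=o(n).\tag{2}$$
We also find the distribution-free threshold, matching upper and lower bounds on the error, and a data-driven estimator with the parametric rate. The results for the e.d.r. space need neither (1) nor any smoothness of the inverse regression curve. The criterion and the rates extend to ridge regularization and to GSIR.

Several tools come from earlier work. Covariance-weighted error bounds are standard in learning theory [14, 15], and complex resolvents are used for spectral filters in [12]. Slices of bounded size go back to [16, 17]. Lower bounds by comparison with a larger regularization parameter appear in [18, 19] for the variance of kernel interpolation; we develop a version for invariant subspaces. Our data-driven rule is a form of the discrepancy principle [20].

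## 2. Kernels and the Nonlinear e.d.r. Space

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. Write $(u\otimes v)f=\langle v,f\rangle u$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. Put
$$Z=\phi(X)-\mathbb E\phi(X),\qquad m(Y)=\mathbb E(Z\mid Y),\qquad \Sigma=\sum_iw_i\,e_i\otimes e_i .$$
We replace $\mathcal H$ by the closure of the range of $\Sigma$, so that $w_1\ge w_2\ge\dots>0$. We assume this space is infinite dimensional, since otherwise the problem is ordinary SIR.

To treat KSIR and GSIR together, write $\Gamma=\mathbb E[Z\otimes\widetilde m(Y)]$. For KSIR, $\widetilde m=m$. For GSIR, take a bounded measurable feature map $\psi$ of the response into a separable Hilbert space, and set
$$\Sigma_{XY}=\mathbb E[Z\otimes\psi(Y)],\qquad \widetilde m(y)=\Sigma_{XY}(\psi(y)-\mathbb E\psi(Y)).$$
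Then $\Gamma=\Sigma_{XY}\Sigma_{XY}^*$, and the eigenvectors of $T$ are the GSIR-II directions of [8].

**Assumption 1.** The variable $k(X,X)$ is almost surely bounded. The operator $\Gamma$ has finite rank $d\ge1$, and $m(Y)\in\operatorname{range}(\Gamma)\subset\operatorname{range}(\Sigma)$ almost surely.

For KSIR, this follows from the standing hypotheses of [4], by [4, Theorem 3]. We make no other use of their model or of their linear design condition. For GSIR, it follows from Assumptions 1–4 and 7 of [8].

The target is $\mathcal S=\Sigma^{-1}\operatorname{range}(\Gamma)$. Let $P$ be the orthogonal projection onto $\mathcal S$, and let $Q=I-P$. On $\mathcal S$, the operator $T$ is self-adjoint and positive definite for the inner product $\langle\cdot,\Sigma\,\cdot\rangle$. Hence $\mathcal S$ has a basis of unit eigenvectors $\beta_1,\dots,\beta_d$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_d>0$.

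The next two assumptions are needed only for lower bounds.

**Assumption 2.** Given $X=x$, the response has a density $p(y\mid x)\le p^*(y)$ with respect to a $\sigma$-finite measure, where $\int p^*<\infty$. For some $j$ and some $\sigma>0$,
$$\operatorname{var}\big(\langle\widetilde m(Y),\beta_j\rangle\mid X\big)\ge\sigma^2\quad\text{a.s.}$$

This holds in classification with conditional class probabilities bounded away from zero. It also holds for $Y=f(X)+\varepsilon$ with bounded $f$ and independent Gaussian noise. In both cases $p(y\mid x)$ has a positive lower bound not depending on $x$, and $\langle\widetilde m(Y),\beta_j\rangle$ is nonconstant because $\Gamma\beta_j\ne0$.

**Assumption 3.** There is a constant $C$ such that $\sum_{i>N}w_i\le Cw_{N+1}^2\sum_{i\le N}w_i^{-1}$ for all $N\ge1$.

This holds if $w_i\asymp i^{-\alpha}$ with $\alpha>1$, or if $w_i\asymp\exp(-ci^\nu)$ with $0<\nu\le1$. It requires no eigenvalue gaps and no bounds on eigenfunctions.

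## 3. Regularized Estimators and Their Consistency

### 3.1. Estimating the Directions

Given independent copies $(x_i,y_i)$, $i\le n$, of $(X,Y)$, let $\widehat\Sigma$ be the sample covariance of the $\phi(x_i)$, with divisor $n$. Let
$$\widehat\Gamma=\frac1n\sum_{i,j}J_{ij}\,\phi(x_i)\otimes\phi(x_j).$$
For slicing, $J_{ij}=1/n_h-1/n$ if $i$ and $j$ lie in a common slice of size $n_h$, and $J_{ij}=-1/n$ otherwise. Then $\widehat\Gamma$ is the between-slice covariance. We allow three schemes, each with an associated number $a_n$.

- **(a)** $Y$ takes finitely many values, and the slices are its level sets. Set $a_n=0$.
- **(b)** The sample is sorted by the real response, with ties broken by index. It is cut into slices of size $c_n$, where $2\le c_n=o(n)$, and the last slice absorbs the remainder. Set $a_n=1/c_n$.
- **(c)** For GSIR, $J_{ij}=n^{-1}\langle\psi(y_i)-\bar\psi,\psi(y_j)-\bar\psi\rangle$, where $\bar\psi$ is the sample mean. Set $a_n=0$.

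### 3.2. Regularization

Let $q=1$ for ridge regularization and $q=2$ for Tikhonov regularization. For a deterministic sequence $s=s_n>0$, put $\lambda=s^{1/q}$ and
$$g_\lambda(t)=\frac{t^{q-1}}{t^q+\lambda^q},\qquad r_\lambda(t)=1-tg_\lambda(t),\qquad \widehat T=\widehat T_\lambda=g_\lambda(\widehat\Sigma)\widehat\Gamma .$$
These are the two estimators of [4]. The range of $\widehat\Gamma$ lies in that of $\widehat\Sigma$, where $g_\lambda(\widehat\Sigma)$ is positive definite. So $\widehat T$ is diagonalizable with nonnegative eigenvalues.

Let $\widehat\beta_1,\dots,\widehat\beta_d$ be leading unit eigenvectors, with signs aligned to the $\beta_j$. Let $\widehat P$ be the orthogonal projection onto their span. We call the estimator *consistent* if $\|\widehat P-P\|=o_p(1)$.

The stochastic error and the bias are governed by
$$v(\lambda)=\sum_i\frac{w_i}{(w_i+\lambda)^2},\qquad \delta_n=\delta_n(\lambda)=\sqrt{\frac{v(\lambda)}n},\qquad b_n=\|Qr_\lambda(\Sigma)P\|.$$

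### 3.3. Consistency

**Theorem 4.** *Let Assumption 1 hold, and let $s\to0$.*

(i) *If $\delta_n\to0$, the estimator is consistent, and $\|\widehat\beta_j-\beta_j\|=o_p(1)$ for each simple eigenvalue $\gamma_j$. If also $a_n\|I-r_\lambda(\Sigma)\|_{\rm HS}\to0$, then $\|\widehat T-T\|_{\rm HS}=o_p(1)$.*

(ii) *Let Assumption 2 hold. Suppose either that Assumption 3 holds, or that $q=1$ and $ns\to\infty$. Then consistency implies $\delta_n\to0$. Moreover, $\|\widehat T-T\|_{\rm HS}=o_p(1)$ implies both conditions in* (i).

Under Assumption 3, $v(\lambda)\asymp\sum_{w_i\ge\lambda}w_i^{-1}$ by (C.3) below, which gives criterion (2). Convergence of $\widehat\beta_j$ gives convergence of the KSIR variates, since
$$|\langle\widehat\beta_j-\beta_j,\phi(x)\rangle|\le k(x,x)^{1/2}\|\widehat\beta_j-\beta_j\|.$$
The criterion for the directions does not involve the slice size. With slices of bounded size, the directions can converge although $\widehat T$ does not converge to $T$.

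**Theorem 5.** *Consider scheme* (a) *or* (b). *A sequence $s_n$ gives consistency for every kernel and distribution satisfying Assumption 1 if and only if*
$$s\to0\qquad\text{and}\qquad\liminf_{n\to\infty} n\lambda^2>0 .$$
*For Tikhonov regularization, the second condition is $\liminf ns>0$. The conditions remain necessary if one considers only Mercer kernels on compact sets and distributions satisfying the model and linear design condition of* [4].

**Remark 6.** Under Assumption 1, consistency forces $s\to0$ unless $\mathcal S$ is spanned by eigenvectors of $\Sigma$; see Appendix C.3.

### 3.4. Rates of Convergence

**Theorem 7.** *Let Assumption 1 hold, and let $s\to0$ and $\delta_n\to0$.*

(i) $\|\widehat P-P\|=O_p(b_n+\delta_n)$.

(ii) *Under Assumptions 2 and 3, there is $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(\|\widehat P-P\|\ge c(b_n+\delta_n)\big)>0 .$$

(iii) *If* (1) *holds, as it does in schemes* (a) *and* (c), *then*
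$$\|\widehat T-T\|_{\rm HS}=O_p\big(\|r_\lambda(\Sigma)P\|+\delta_n\big).$$
*The same bound holds for $\|\widehat\beta_j-\beta_j\|$ when $\gamma_j$ is simple.*

**Remark 8.** For any other estimator $\widehat\Gamma$ satisfying (1), we still have
$$\|\widehat T-T\|_{\rm HS}\le\|r_\lambda(\Sigma)T\|_{\rm HS}+O_p\big(1/(\lambda\sqrt n)\big).$$
Thus the term $1/(s\sqrt n)$ in [4, Theorem 10] becomes $1/\sqrt{ns}$ with no change of hypotheses.

### 3.5. Data-Driven Regularization

Let $\widetilde\Gamma=\widehat\Gamma-a_n\widehat\Sigma$ and $\tau_n=n^{-1/2}\log n$. Write $\mathbf 1\{\cdot\}$ for spectral projections. Let $\hat t$ be the largest positive eigenvalue $t$ of $\widehat\Sigma$ for which
$$\|\mathbf 1\{\widehat\Sigma<t\}\widetilde\Gamma\|\le\tau_n .$$
The smallest positive eigenvalue always qualifies. Define
$$\check T=(1-a_n)^{-1}\,\widehat\Sigma^{-1}\mathbf 1\{\widehat\Sigma\ge\hat t/2\}\,\widetilde\Gamma ,$$
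and obtain $\check\beta_j$ and $\check P$ from its $d$ largest eigenvalues. These operators act on the span of the centered features, so the computation needs only $J$ and the Gram matrix.

**Theorem 9.** *Under Assumption 1, $\|\check P-P\|=o_p(1)$. If $\mathcal S$ lies in the span of finitely many eigenvectors of $\Sigma$, whose number need not be known, then*
$$\|\check P-P\|=O_p(n^{-1/2}).$$
*If in addition* (1) *holds, then $\|\check\beta_j-\beta_j\|=O_p(n^{-1/2})$ for each simple $\gamma_j$.*

The upper bounds for $\widehat T$ are proved in Appendix B, the converses in Appendix C, and Theorem 9 in Appendix D.

## 4. Application to Specific Spectra

### 4.1. Polynomial and Geometric Decay

If $w_i\asymp i^{-\alpha}$, then $v(\lambda)\asymp\lambda^{-1-1/\alpha}$. If $w_i\asymp e^{-ci}$, then $v(\lambda)\asymp\lambda^{-1}$.

If $\mathcal S\subset\operatorname{range}(\Sigma^\rho)$ with $0<\rho\le q$, then $\|r_\lambda(\Sigma)P\|=O(\lambda^\rho)$. For polynomial decay, Theorem 7 therefore gives the rate $n^{-\alpha\rho/(2\alpha\rho+\alpha+1)}$, which is familiar from regression [15]. For GSIR-I, [8, Theorem 3.7] reaches this rate when $(\alpha-1)/(2\alpha)\le\rho\le1$. Here Tikhonov regularization reaches it for all $0<\rho\le2$.

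The bias also has a lower bound, which is a form of the saturation phenomenon [20]. Put $V=\Sigma^q+sI$. Then
$$0=QVV^{-1}P=(QVP)(PV^{-1}P)+(QVQ)(QV^{-1}P).$$
Since $PV^{-1}P\succeq P/\|V\|$ and $r_\lambda(\Sigma)=sV^{-1}$, it follows that
$$b_n\ge s\,\|Q\Sigma^qP\|/(w_1^q+s)^2 .$$
Balancing $s$ against $\delta_n$, and using Theorems 4 and 7 and Remark 6, we obtain the following.

**Corollary 10.** *Let Assumptions 1 and 2 hold. Suppose that $\mathcal S\subset\operatorname{range}(\Sigma^q)$ and that $\mathcal S$ is not spanned by eigenvectors of $\Sigma$. The table gives the exact range of consistency and the best rate for $\|\widehat P-P\|$ over all deterministic sequences $s$.*

| Spectrum | Consistent iff $\lambda\to0$ and | Best rate, ridge | Best rate, Tikhonov |
|---|---|---|---|
| $w_i\asymp i^{-\alpha}$ | $n\lambda^{1+1/\alpha}\to\infty$ | $n^{-\alpha/(3\alpha+1)}$ | $n^{-2\alpha/(5\alpha+1)}$ |
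| $w_i\asymp e^{-ci}$ | $n\lambda\to\infty$ | $n^{-1/3}$ | $n^{-2/5}$ |

### 4.2. Two Examples

Let $X$ have the Cantor distribution. Let $\chi_i(x)=\pm1$ according as the $i$th ternary digit of $x$ is $2$ or $0$. These are continuous functions on the Cantor set, and the $\chi_i(X)$ are independent symmetric signs. Let $Y=\varepsilon\chi_1(X)$, where $\varepsilon$ is an independent sign with mean $1/2$. For summable $w_i>0$ and $\alpha>1$, consider the feature maps
$$\phi=(\sqrt{w_1}\,\chi_1,\ \sqrt{w_2}\,\chi_2,\ \dots),\tag{3}$$
$$\phi=(\chi_1,\ \chi_1+\chi_2,\ 3^{-\alpha/2}\chi_3,\ 4^{-\alpha/2}\chi_4,\ \dots).\tag{4}$$

Both define Mercer kernels, and in both $\mathcal S$ is the first coordinate axis. Assumptions 1 and 2 hold for KSIR. So do the model and design condition of [4], because $\mathbb E(\phi(X)\mid\chi_1(X))$ is linear in $\chi_1(X)$. In (4), $\mathcal S$ lies in the span of two eigenvectors of $\Sigma$ but is not spanned by one.

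### 4.3. Finitely Many Principal Components

In the case where [4] obtains $n^{-1/4}$, we have $\|r_\lambda(\Sigma)P\|=O(s)$. For $q=2$, also $\delta_n^2\le\operatorname{tr}\Sigma/(ns)$. Hence $s=n^{-1/3}$ gives the rate $n^{-1/3}$ for every spectrum.

By Corollary 10 and example (4) with $\alpha\downarrow1$, no larger exponent holds for all spectra with this estimator. The estimator of Theorem 9 attains $n^{-1/2}$ in the same case.

## 5. Discussion

Under the stated assumptions, the spectrum of $\Sigma$ determines how little regularization KSIR can tolerate. The slice size affects convergence of the operator, but not the order of the error in the e.d.r. space.

Our converses concern the norm of $\mathcal H$ and deterministic tuning. Weaker norms may allow smaller parameters. For an individual spectrum violating Assumption 3, we prove sufficiency of $\delta_n\to0$ but do not obtain an exact Tikhonov criterion. The rate in Theorem 9 holds at each distribution, and is not claimed uniformly over the number of components.

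## Appendices

## A. Preliminaries

Constants $c,C>0$ may depend on the distribution but not on $n$. All arguments apply equally along subsequences. Write $a=a_n\le1/2$ and
$$\Delta=\widehat\Sigma-\Sigma,\qquad Z_i=\phi(x_i)-\mathbb E\phi(X),$$
$$m_i=m(y_i),\qquad \xi_i=Z_i-m_i,\qquad \mu_i=\Sigma^{-1}m_i\in\mathcal S .$$
These vectors are uniformly bounded; for $\mu_i$ this uses $d<\infty$. Given $\mathbf y=(y_1,\dots,y_n)$, the matrix $J$ is fixed and the $\xi_i$ are independent and centered.

**Lemma 11.** *In each scheme, $\max_i\sum_j|J_{ij}|\le C$ and $\sum_i|J_{ii}-a|\le C$. The vectors $\bar m_i=\sum_{j\ne i}J_{ij}m_j$ satisfy*
$$\frac1n\sum_i\|\bar m_i-(1-a)\widetilde m(y_i)\|^2=o_p(1).\tag{A.1}$$

*Proof.* The first two bounds follow from the definitions; in (b), the last slice has fewer than $2c_n$ members. Since $a=0$ or $\widetilde m=m$, it remains to show
$$\frac1n\sum_i\Big\|\sum_jJ_{ij}m_j-\widetilde m(y_i)\Big\|^2=o_p(1).$$

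In (c), the inner sum equals $[n^{-1}\sum_jm_j\otimes(\psi(y_j)-\bar\psi)](\psi(y_i)-\bar\psi)$, and the law of large numbers applies.

In (a) and (b), the inner sum is the slice mean of $m$ minus its overall mean. The overall mean is $o_p(1)$, which settles (a).

For (b), choose a step function $m'$ with finitely many jumps and $\mathbb E\|m(Y)-m'(Y)\|^2<\epsilon$. Subtracting slice means is an orthogonal projection, so the residuals of $m-m'$ have expected mean square at most $\epsilon$. The residuals of $m'$ vanish outside a bounded number of slices, which contain $o(n)$ observations. Let $\epsilon\to0$. ∎

**Lemma 12.** *There are random operators $T_n$ and $N_n$, not depending on $\lambda$, such that*
$$\widehat\Gamma=\widehat\Sigma(aI+T_n)+N_n,\qquad QT_n=0,\qquad \|T_n-(1-a)T\|_{\rm HS}=o_p(1).\tag{A.2}$$
*For any deterministic bounded operators $A=A_n$,*
$$\|A\Delta\|_{\rm HS}+\|AN_n\|_{\rm HS}=O_p(\nu_A),\qquad\text{where }\nu_A^2=\mathbb E\|AZ\|^2/n.\tag{A.3}$$

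*Proof.* Define
$$T_n=\frac1n\sum_{i\ne j}J_{ij}\,\mu_i\otimes Z_j,\qquad E_1=\frac1n\sum_i\xi_i\otimes\bar m_i,$$
$$E_2=\frac1n\sum_{i\ne j}J_{ij}\,\xi_i\otimes\xi_j,\qquad E_3=\frac1n\sum_i(J_{ii}-a)Z_i\otimes Z_i+a\bar Z\otimes\bar Z .$$
Since $J$ is symmetric with zero row sums, $\widehat\Gamma=n^{-1}\sum J_{ij}Z_i\otimes Z_j$. So the identity in (A.2) holds with
$$N_n=E_1+E_2+E_3-\Delta T_n .$$

Next,
$$T_n=\frac1n\sum_i\mu_i\otimes\bar m_i+\frac1n\sum_j\Big(\sum_{i\ne j}J_{ij}\mu_i\Big)\otimes\xi_j .$$
The first term is $(1-a)T+o_p(1)$ by (A.1) and the law of large numbers. The second has conditional second moment $O(1/n)$. This proves (A.2).

Given $\mathbf y$, the summands of $AE_1$ are orthogonal in mean square. So are those of $AE_2$ that belong to different unordered pairs. As $\sum_jJ_{ij}^2\le C$,
$$\mathbb E\|AE_1\|_{\rm HS}^2+\mathbb E\|AE_2\|_{\rm HS}^2\le\frac C{n^2}\sum_i\mathbb E\|A\xi_i\|^2\le C\nu_A^2.\tag{A.4}$$
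We also have $\|A\bar Z\|\|\bar Z\|=O_p(\nu_An^{-1/2})$. By Cauchy–Schwarz, the remaining part of $AE_3$ has norm at most
$$\frac Cn\Big(\sum_i\|AZ_i\|^2\Big)^{1/2}\Big(\sum_i(J_{ii}-a)^2\Big)^{1/2}=O_p(\nu_A).$$
Finally, $A(\Delta+\bar Z\otimes\bar Z)$ is an average of independent centered terms, with second moment at most $C\nu_A^2$. This proves (A.3). ∎

The next lemma applies standard resolvent perturbation theory [21].

**Lemma 13.** *Let $K_n=QK_nQ$ be deterministic and self-adjoint, with $0\preceq K_n\preceq I$. Suppose $\|W_n-(T-K_n)\|=o_p(1)$.*

*With probability tending to one, the spectrum of $W_n$ in the half-plane $\operatorname{Re}\zeta\ge\gamma_d/2$ consists of $d$ eigenvalues, counted with multiplicity. The orthogonal projection $P_n$ onto their spectral subspace then satisfies*
$$c\|QW_nP\|\le\|P_n-P\|\le C\|QW_nP\|.$$
*For simple $\gamma_j$, the corresponding unit eigenvector is, up to sign, within $C\|W_n-(T-K_n)\|$ of $\beta_j$.*

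*Proof.* On $\mathcal S\oplus\mathcal S^\perp$, the operator $T-K_n$ is block upper triangular, with diagonal blocks $T|_{\mathcal S}$ and $-K_n$. Its resolvent is therefore bounded, uniformly in $n$, on the half-plane with small discs around the $\gamma_j$ removed.

By the Neumann series, with probability tending to one $W_n$ has no spectrum in that set. Moreover, the Riesz projections of the two operators for each disc differ by at most $C\|W_n-(T-K_n)\|$. Those of $T-K_n$ have ranges $\ker(T-\gamma_jI)$, and projections at distance less than one have equal rank. This gives the eigenvalue count, the eigenvector bound, and $\|P_n-P\|=o_p(1)$.

The spectral subspace is thus the graph of a map $\Theta:\mathcal S\to\mathcal S^\perp$ with $\|\Theta\|=o_p(1)$, and $\|P_n-P\|=\|\Theta\|(1+\|\Theta\|^2)^{-1/2}$. Its invariance means
$$QW_n(u+\Theta u)=\Theta PW_n(u+\Theta u),\qquad u\in\mathcal S.$$
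Taking $u=\beta_j$ gives
$$(\gamma_jI+K_n)\Theta\beta_j=QW_n\beta_j+o_p(1)\|\Theta\|.$$
The operators $\gamma_jI+K_n$ and their inverses are uniformly bounded, and the $\beta_j$ form a fixed basis of $\mathcal S$. Both inequalities follow. ∎

## B. Proof of the Upper Bounds

Let $\lambda\to0$ and $\delta=\delta_n\to0$. Write
$$r=r_\lambda(\Sigma),\qquad F_n=aI+T_n,\qquad \omega(\lambda)=\|\lambda(\Sigma+\lambda I)^{-1}P\|.$$
Since $\Sigma$ is injective and $P$ has finite rank, $\omega(\lambda)\to0$.

Put $z=\lambda$ if $q=1$, and $z=\mathrm i\lambda$ if $q=2$. For $t\ge0$,
$$g_\lambda(t)=\operatorname{Re}\frac1{t+z},\qquad r_\lambda(t)=\operatorname{Re}\frac z{t+z},\qquad |t+z|\ge\frac{t+\lambda}{\sqrt2}.\tag{B.1}$$
In particular, $\|rP\|\le\sqrt2\,\omega(\lambda)$.

On the complexification of $\mathcal H$, let $G=(\Sigma+zI)^{-1}$ and $\widehat G=(\widehat\Sigma+zI)^{-1}$. By (A.3) with $A=(\Sigma+\lambda I)^{-1}$, both $\|G\Delta\|_{\rm HS}$ and $\|GN_n\|_{\rm HS}$ are $O_p(\delta)$. Since $\widehat G=(I+G\Delta)^{-1}G$, also $\|\widehat G\Delta\|_{\rm HS}=O_p(\delta)$.

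Now use $\widehat G-G=-(\widehat G\Delta)G$ and take real parts. This gives
$$\begin{aligned}
&\|g_\lambda(\Sigma)N_n\|_{\rm HS}=O_p(\delta),&&\|(g_\lambda(\widehat\Sigma)-g_\lambda(\Sigma))N_n\|_{\rm HS}=O_p(\delta^2),\\
&\|r_\lambda(\widehat\Sigma)-r\|_{\rm HS}=O_p(\delta),&&\|(r_\lambda(\widehat\Sigma)-r)P\|=O_p(\delta\,\omega(\lambda)).
\end{aligned}\tag{B.2}$$

By (A.2), $\widehat T=(I-r_\lambda(\widehat\Sigma))F_n+g_\lambda(\widehat\Sigma)N_n$, and $F_n\mathcal S\subset\mathcal S$. Therefore
$$\|\widehat T-(I-r)F_n\|_{\rm HS}=O_p(\delta),\tag{B.3}$$
$$Q\widehat TP=-QrPF_nP+Qg_\lambda(\Sigma)N_nP+o_p(\delta).\tag{B.4}$$

*Proof of Theorems 4(i) and 7(i).* We have $\|r-QrQ\|\to0$. By (B.3), Lemma 13 applies with
$$W_n=\frac{\widehat T-aI}{1-a},\qquad K_n=\frac a{1-a}\,QrQ.$$
It gives convergence of the eigenvectors at simple eigenvalues. It also gives, with probability tending to one,
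$$c\|Q\widehat TP\|\le\|\widehat P-P\|\le C\|Q\widehat TP\|.\tag{B.5}$$
By (B.4), the right side is $O_p(b_n+\delta)=o_p(1)$.

Furthermore, (B.3) gives $\widehat T-T=a(I-r-T)+o_p(1)$ in Hilbert–Schmidt norm. Since $\|I-r\|_{\rm HS}\to\infty$,
$$\|\widehat T-T\|_{\rm HS}=o_p(1)\iff a\|I-r\|_{\rm HS}\to0.\tag{B.6}$$
This completes the proof. ∎

*Proof of Theorem 7(iii).* Lemma 12 with $A=I$ gives
$$\widehat\Gamma-\Gamma=a\Sigma+\Sigma(T_n-T)+O_p(n^{-1/2}).$$
Evaluate the quadratic form at a nonzero vector orthogonal to $\Sigma\mathcal S$. By (1), $a=O(n^{-1/2})$. Since $\Sigma^{-1}$ is bounded on $\Sigma\mathcal S$, we conclude that
$$a+\|T_n-T\|_{\rm HS}=O_p(n^{-1/2}).\tag{B.7}$$
By (B.1), $\|I-r\|_{\rm HS}^2\le2w_1v(\lambda)$, so $a\|I-r\|_{\rm HS}=O(\delta)$. Also $n^{-1/2}=o(\delta)$, because $v(\lambda)\to\infty$. Now apply (B.3), and then Lemma 13 with $W_n=\widehat T$ and $K_n=0$. ∎

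*Proof of Remark 8.* Write
$$\widehat T-T=g_\lambda(\widehat\Sigma)(\widehat\Gamma-\Gamma-\Delta T)-r_\lambda(\widehat\Sigma)T.$$
For every $\lambda>0$, (B.1) and the resolvent identity give $\|g_\lambda(\widehat\Sigma)\|\le1/\lambda$ and $\|r_\lambda(\widehat\Sigma)-r\|\le\|\Delta\|/\lambda$. Finally, $\|\Delta\|=O_p(n^{-1/2})$. ∎

## C. Proof of the Lower Bounds

Put $\tilde v(\lambda)=\sum_iw_ig_\lambda(w_i)^2$. For $q=1$, this equals $v(\lambda)$.

### C.1. The Error When It Is Small

**Lemma 14.** *Let Assumptions 1 and 2 hold. Suppose that*
$$\lambda\to0,\qquad \delta\to0,\qquad n\lambda\delta\to\infty,\qquad \tilde v(\lambda)\ge cv(\lambda).$$
*Then $\|Q\widehat TP\|$ is not $o_p(b_n+\delta)$ along any subsequence.*

*Proof.* Passing to a further subsequence, we may assume that $\delta=o(b_n)$ or $b_n=O(\delta)$. In the first case the claim follows from (B.4), because $F_n|_{\mathcal S}$ has a uniformly bounded inverse with probability tending to one. So assume $b_n=O(\delta)$.

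Let $(\gamma,\beta)=(\gamma_j,\beta_j)$ be as in Assumption 2. Put
$$B=Qg_\lambda(\Sigma),\qquad \eta_i=\langle\widetilde m(y_i),\beta\rangle,\qquad \epsilon_i=\eta_i-\gamma\langle Z_i,\beta\rangle .$$
The $\epsilon_i$ are bounded, and $\mathbb E[Z_i\epsilon_i]=\Gamma\beta-\gamma\Sigma\beta=0$.

*Step 1: expansion.* Let $\pi=p^*/p_Y$, where $p_Y$ is the marginal density of $Y$. Then $\mathbb E\pi(Y)<\infty$. By Bayes' formula,
$$\mathbb E(\|BZ\|^2\mid Y)\le\pi(Y)\,\mathbb E\|BZ\|^2\le2n\delta^2\pi(Y).$$
The numbers $\vartheta_i=\langle\bar m_i,\beta\rangle-(1-a)\eta_i$ are bounded, and their mean square is $o_p(1)$ by (A.1). Hence
$$\mathbb E\Big(\Big\|\frac1n\sum_i\vartheta_iB\xi_i\Big\|^2\,\Big|\,\mathbf y\Big)\le\frac{2\delta^2}n\sum_i\vartheta_i^2\pi(y_i)=o_p(\delta^2).$$
For the last step, split the sum according to whether $\pi(y_i)\le t$, and let $t\to\infty$ after $n\to\infty$.

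Since $\|B\Sigma\|\le1$, the vectors $Bm_i$ are uniformly bounded. So $n^{-1}\sum\eta_iBm_i=\gamma B\Sigma\beta+O_p(n^{-1/2})$. Recalling that $n^{-1/2}=o(\delta)$, we obtain
$$BE_1\beta=(1-a)\Big[\frac1n\sum_i\eta_iBZ_i-\gamma B\Sigma\beta\Big]+o_p(\delta).$$
By Lemma 12,
$$B\Delta T_n\beta=(1-a)\gamma\Big[\frac1n\sum_i\langle Z_i,\beta\rangle BZ_i-B\Sigma\beta\Big]+o_p(\delta).$$
By Lemma 11, $\|BE_3\|\le C/(n\lambda)+O_p(\delta n^{-1/2})=o_p(\delta)$.

Substituting in (B.4) gives
$$Q\widehat T\beta=h+L+U+o_p(\delta),\tag{C.1}$$
where
$$h=-(a+(1-a)\gamma)Qr\beta,\qquad L=\frac{1-a}n\sum_i\epsilon_iBZ_i,\qquad U=BE_2\beta .$$

*Step 2: moments.* The vector $h$ is deterministic, with $\|h\|=O(\delta)$. Both $L$ and $U$ are centered, and $\mathbb E\|U\|^2\le C\delta^2$ by (A.4). Each summand of $U$ is centered given $\mathbf y$ and any single $x_l$. Therefore $\mathbb E\langle U,L\rangle=0$.

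The summands of $L$ are independent and centered, with norm at most $C/(n\lambda)$. Thus
$$\mathbb E\|L\|^4\le3(\mathbb E\|L\|^2)^2+C(n\lambda)^{-2}\mathbb E\|L\|^2\le C\delta^4 .$$
Assumption 2 gives $\mathbb E(\epsilon_i^2\mid x_i)\ge\sigma^2$, so
$$\mathbb E\|L\|^2\ge\frac{\sigma^2}{4n}\sum_iw_ig_\lambda(w_i)^2\|Qe_i\|^2\ge c\delta^2 .$$
The last inequality holds because $\|Qe_i\|\to1$, any fixed number of terms has bounded sum, and $\tilde v(\lambda)\ge cv(\lambda)\to\infty$.

*Step 3: conclusion.* Put $\Xi_n=\delta^{-2}\langle h+L+U,\,h+L\rangle$. By Step 2, $\mathbb E\,\Xi_n\ge c$. By Hölder's inequality, $\Xi_n$ is bounded in $L^{4/3}$, hence uniformly integrable.

If $\|Q\widehat TP\|=o_p(\delta)$, then (C.1) gives $\Xi_n=o_p(1)$. This forces $\mathbb E\,\Xi_n\to0$, a contradiction. ∎

### C.2. Comparison with a Larger Parameter

When $\delta_n\not\to0$, the expansion (C.1) is unavailable. We show instead that consistency at $\lambda$ would make the estimator at a larger parameter $\ell$ more accurate than Lemma 14 allows.

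**Lemma 15.** *Let Assumptions 1 and 2 hold, and fix $c>0$ and a subsequence. Suppose that for arbitrarily small $\epsilon>0$ there is a sequence $\ell=\ell_n(\epsilon)\to0$ satisfying, for all large $n$ in the subsequence,*
$$\ell\ge\lambda,\qquad c\epsilon\le\delta_n(\ell)\le\epsilon,\qquad \tilde v(\ell)\ge cv(\ell),\qquad n\ell\epsilon^2\ge c.\tag{C.2}$$
*Then the estimator with parameter $\lambda$ is not consistent.*

*Proof.* Suppose it is consistent. Take admissible values $\epsilon_j\to0$. For each $j$, choose $n_j>n_{j-1}$ in the subsequence so large that (C.2) holds and
$$\ell\le\epsilon_j,\qquad\omega(\ell)\le\epsilon_j^2,\qquad \mathbb P(\|\widehat P-P\|>\epsilon_j^2)\le\epsilon_j .$$
We work along $n_j$. Since $n\ell\delta_n(\ell)\ge c^2/\epsilon_j\to\infty$, Lemma 14 applies to $\ell$. By (B.3) and (B.2), $\|\widehat T_\ell\|=O_p(1)$ and
$$\kappa:=\|r_\ell(\widehat\Sigma)\widehat P\|\le\|r_\ell(\widehat\Sigma)P\|+\|\widehat P-P\|=O_p(\epsilon_j^2).$$

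With $\theta=1-(\lambda/\ell)^q\in[0,1]$, we have the exact identity
$$\widehat T_\ell=(I-\theta r_\ell(\widehat\Sigma))\,\widehat T_\lambda .$$
Let $u$ be a unit vector in the range of $\widehat P$. Then $u'=\widehat T_\lambda u$ lies in the same range. Hence
$$\|\widehat T_\ell u\|\ge(1-\kappa)\|u'\|,\qquad \|(I-\widehat P)\widehat T_\ell u\|\le\kappa\|u'\|.$$
On the event $\kappa<1$, it follows that
$$\|Q\widehat T_\ell P\|\le\Big(\frac\kappa{1-\kappa}+2\|\widehat P-P\|\Big)\|\widehat T_\ell\|.$$
The right side is $O_p(\epsilon_j^2)=o_p(\delta_n(\ell))$, contradicting Lemma 14. ∎

### C.3. Completion of the Proofs

Let Assumption 3 hold, and let $w_{N+1}<\lambda\le w_N$. Put $u=\sum_{i\le N}w_i^{-1}$. The first $N$ terms show that $v(\lambda)$ and $\tilde v(\lambda)$ are at least $u/4$. Assumption 3 gives $v(\lambda)\le(1+C)u$ and $u\ge1/(Cw_{N+1})$. Thus, for $\lambda\le w_1$,
$$v(\lambda)\asymp\sum_{w_i\ge\lambda}w_i^{-1},\qquad\tilde v(\lambda)\ge cv(\lambda),\qquad\lambda v(\lambda)\ge c.\tag{C.3}$$

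*Proof of Theorem 7(ii).* By (C.3), $n\lambda\delta=\lambda v(\lambda)/\delta\to\infty$. By Lemma 14 and (B.5), the ratio $\|\widehat P-P\|/(b_n+\delta)$ tends to zero in probability along no subsequence. This is equivalent to the claim. ∎

*Proof of Theorem 4(ii).* Suppose $\delta_n\ge\epsilon_0>0$ along a subsequence. The function $v$ is continuous and strictly decreasing from $\infty$ to $0$. For $\epsilon<\epsilon_0$, define $\ell$ by $v(\ell)=n\epsilon^2$. Then $\ell\ge\lambda$ and $\ell\to0$.

The last two conditions of (C.2) follow from (C.3) under Assumption 3. They are immediate if $q=1$ and $n\lambda\to\infty$. Lemma 15 therefore rules out consistency.

If $\|\widehat T-T\|_{\rm HS}=o_p(1)$, then Lemma 13 with $K_n=0$ gives consistency. Hence $\delta_n\to0$, and (B.6) applies. ∎

*Proof of Remark 6.* Suppose that $s\to s_0\in(0,\infty]$ and $a_n\to a_0$ along a subsequence. By Lemma 12, $(1+s)\widehat T$ converges in norm, in probability, to $f(\Sigma)(a_0I+(1-a_0)T)$. Here $f(t)=(1+s_0)t^q/(t^q+s_0)$, read as $t^q$ when $s_0=\infty$.

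Under consistency, the identity $(I-\widehat P)(1+s)\widehat T\widehat P=0$ passes to the limit and gives $f(\Sigma)\mathcal S\subset\mathcal S$. So $\mathcal S$ is spanned by eigenvectors of $f(\Sigma)$. These are eigenvectors of $\Sigma$, because $f$ is injective. ∎

*Proof of Theorem 5.* By dominated convergence, $\lambda^2v(\lambda)\to0$ as $\lambda\to0$. The stated conditions therefore give $\delta_n\to0$, which proves sufficiency. Necessity of $s\to0$ follows from Remark 6 and example (4).

Now suppose $\liminf n\lambda_n^2=0$. Put $t_h=2^{-h^2}$ for $h\ge1$. Choose increasing integers $n_h$ such that, with $u_h=(t_h/n_h)^{1/2}$,
$$\lambda_{n_h}\le u_h,\qquad n_hu_h\ge h,\qquad n_h\ge h\sum_{h'<h}n_{h'} .$$
Let block $h$ consist of the numbers $2^iu_h$, $0\le i\le h$, each repeated $\lceil n_hu_h\rceil$ times. Its sum is at most $2^{h+2}t_h$. The blocks together form a summable sequence, whose decreasing rearrangement we use as $(w_i)$ in example (3).

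Fix $j$. For $h\ge j$, take $n=n_h$ and $\ell=2^ju_h$. The contributions to $v(\ell)/n$ are bounded as follows.

- Earlier blocks contribute at most $4\sum_{h'<h}n_{h'}/n_h\le4/h$.
- Later blocks contribute at most $\sum_{h'>h}2^{h'+2}t_{h'}/t_h$, which tends to zero.
- Block $h$ contributes at most $2\sum_{i\ge0}2^i/(2^i+2^j)^2\le6\cdot2^{-j}$.

The eigenvalues equal to $\ell$ contribute at least $2^{-j}/4$ to both $v(\ell)/n$ and $\tilde v(\ell)/n$. Also $\ell\to0$ and $n\ell\to\infty$. Thus (C.2) holds for large $h$, with $\epsilon^2=7\cdot2^{-j}$ and $c=1/28$. Since $j$ is arbitrary, Lemma 15 gives inconsistency. ∎

## D. Proof of Theorem 9

By Lemma 12, $\widetilde\Gamma=\widehat\Sigma T_n+N_n$ with $\|N_n\|=O_p(n^{-1/2})$. Hence
$$\|(1-a)\check T-T_n\|\le\|T_n\|\,\|\mathbf 1\{\widehat\Sigma<\hat t/2\}P\|+2\|N_n\|/\hat t.\tag{D.1}$$

*Consistency.* With probability tending to one, $\|\widetilde\Gamma\|>\tau_n$. On this event, maximality of $\hat t$ gives
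$$\tau_n<\|\mathbf 1\{\widehat\Sigma\le\hat t\}\widetilde\Gamma\|\le\hat t\,\|T_n\|+\|N_n\|.\tag{D.2}$$
So $1/\hat t=O_p(1/\tau_n)$, and the last term of (D.1) is $o_p(1)$.

Let $R=\mathbf 1\{\widehat\Sigma<\hat t\}$. Then $\|R\widehat\Sigma T_n\|\le\tau_n+\|N_n\|$. The inverse of $T_n|_{\mathcal S}$ is bounded in probability, so $\|\widehat\Sigma RP\|=o_p(1)$. For a unit vector $u\in\mathcal S$ and any $f\in\mathcal H$,
$$\|Ru\|^2=\langle Ru,u\rangle\le\|u-\Sigma f\|+(\|\Delta\|+\|\widehat\Sigma Ru\|)\,\|f\|.$$
The range of $\Sigma$ is dense and $\mathcal S$ is finite dimensional, so $\|RP\|=o_p(1)$. By (D.1), $\|\check T-T\|=o_p(1)$. Lemma 13 with $K_n=0$ gives consistency.

*Rate.* Suppose $\mathcal S$ lies in the span of finitely many eigenvectors. Let $w_*$ be the smallest eigenvalue of $\Sigma$ having a unit eigenvector $e_*$ with $Pe_*\ne0$.

Let $e$ be any unit eigenvector of $\Sigma$, with eigenvalue $w$. If a set $D$ is at distance at least $\epsilon$ from $w$, then
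$$\|\mathbf 1\{\widehat\Sigma\in D\}e\|\le\|(\widehat\Sigma-wI)e\|/\epsilon\le\|\Delta\|/\epsilon.\tag{D.3}$$
Thus $R_*=\mathbf 1\{\widehat\Sigma\le3w_*/4\}$ satisfies $\|R_*P\|=O_p(n^{-1/2})$. It follows that $\|R_*\widetilde\Gamma\|=O_p(n^{-1/2})=o_p(\tau_n)$. By (D.2), $\hat t>3w_*/4$ with probability tending to one.

On the event $\hat t>3w_*/2$, (D.3) gives
$$\|Pe_*\|\le\|RP\|+2\|\Delta\|/w_* .$$
The left side is a positive constant and the right side is $o_p(1)$, so this event has vanishing probability.

Hence $3w_*/8<\hat t/2\le3w_*/4$ with probability tending to one, and both terms of (D.1) are $O_p(n^{-1/2})$. Since $QT_n=0$, Lemma 13 gives $\|\check P-P\|=O_p(n^{-1/2})$. Under (1), (B.7) also gives $\|\check T-T\|=O_p(n^{-1/2})$, and the eigenvector bound follows from the same lemma. ∎
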